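# Size-Independent Error Bounds for Group Synchronization on All Graphs of Dimension Larger than Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of elements of a compact group from noisy ratios observed along the edges of a graph. For continuous groups at a fixed noise level, this is known to be possible on the three-dimensional grid, and it can fail on the two-dimensional one. We show that no lattice structure is needed. On every graph satisfying an isoperimetric inequality of dimension $d>2$, the ratio of any two elements can be estimated with mean squared error $O(\sigma^2)$, where $\sigma^2$ is the noise variance. The bound does not depend on the size of the graph, its spectral gap, or the group, and it is false for $d=2$. The proof constructs, on every such graph, random paths whose overlaps have exponential tails.

## 1. Introduction

Group synchronization asks for unknown group elements $g_v$, one for each vertex of a graph, given noisy measurements of $g_ug_v^{-1}$ on the edges. It arises in rotation averaging, phase estimation, joint matching and community recovery. A basic question is which graphs allow distant vertices to be compared accurately when the noise on each edge stays fixed as the graph grows.

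The known positive answers for continuous groups are of two kinds. (a) Spectral methods and relaxations apply to general graphs (Bandeira et al., 2013; McRae and Boumal, 2024), but their guarantees deteriorate with the spectral gap. At fixed noise they become empty on a large three-dimensional mesh. (b) Abbe et al. (2018) obtain a size-independent error on $\mathbb Z^d$ for $d\ge3$, and prove impossibility for planar rotations on $\mathbb Z^2$; see also Garban and Spencer (2022). They use the unpredictable paths of Benjamini et al. (1998). These paths, like their refinement by Häggström and Mossel (1998), are built from lattice coordinates.

On general graphs there are lower bounds in terms of effective resistance (Boumal et al., 2014) and of percolation (Abbe and Boix-Adserà, 2020). The cutset bounds of Easo et al. (2024) allow Peierls arguments on uniformly transient graphs, but such arguments require a discrete group. To our knowledge, it has remained open whether dimension larger than two, without any symmetry, suffices for continuous groups.

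In this paper, we show that it does. Specifically, we obtain:

- random paths with exponential overlap tails between any two vertices of any graph of isoperimetric dimension $d>2$;
- an unbiased estimator for each ratio $g_ug_v^{-1}$, with error $O(\sigma^2)$ below a constant noise level, uniformly over all compact matrix groups;
- a matching lower bound for bounded degrees, by a standard argument which also excludes $d=2$.

The result is statistical. We make no claim that the estimator can be evaluated in polynomial time.

## 2. The Combinatorics of Path Overlaps

**2.1. A review of known facts.** Unless stated otherwise, graphs are finite and connected, have no loops, and may have parallel edges. We write $\operatorname{vol}(X)$ for the sum of the degrees in $X$, and $\partial X$ for the set of edges leaving $X$.

**Definition 2.1.** A graph $G=(V,E)$ is *$(h,d)$-isoperimetric* if $|\partial X|\ge h\operatorname{vol}(X)^{1-1/d}$ whenever $\operatorname{vol}(X)\le\operatorname{vol}(V)/2$.

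**Definition 2.2.** Let $P$ be a random set of edges and $P'$ an independent copy. The *overlap function* of $P$ is
$$K_\lambda(P)=\mathbb E(1+\lambda)^{|P\cap P'|}=\sum_{H\subseteq E}\lambda^{|H|}\Pr(H\subseteq P)^2 .$$
For a walk, we use its set of edges.

**Lemma 2.3.**

1. $K_\lambda$ is monotone under inclusion, and $(K_\lambda-1)/\lambda$ is nondecreasing in $\lambda$. If the law of $P$ is at most $c$ times that of $\tilde P$, then $K_\lambda(P)\le c^2K_\lambda(\tilde P)$.
2. If $(1+\lambda)^{r^2}=1+\lambda'$, then $K_\lambda(P_1\cup\dots\cup P_r)\le\max_iK_{\lambda'}(P_i)$, whatever the dependence between the $P_i$.
3. Replace each edge by $r$ parallel copies. If $\tilde P$ is a random set of copies with projection $P$, then $K_{\lambda/r}(P)\le K_\lambda(\tilde P)$.

*Proof:* Part 1 is immediate from the series. For part 2, bound the overlap by $\sum_{i,l}|P_i\cap P_l'|$ and apply Hölder's inequality. Each mixed factor is then bounded by Cauchy–Schwarz in the series. For part 3, take a union bound over the $r^{|H|}$ lifts of $H$ and apply Cauchy–Schwarz. $\square$

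We will also use the following multiflow theorem.

**Theorem 2.4** (Lovász, 1976; Cherkassky, 1977). Consider an undirected graph with nonnegative capacities and a set of terminals. There is a feasible fractional packing of paths, joining distinct terminals and having no interior terminal, with the following property. The weight of paths ending at each terminal equals the minimum capacity of a cut separating it from the other terminals.

**2.2. Paths with small overlap.** Our main combinatorial result is:

**Theorem 2.5.** For $h>0$ and $d>2$ there is $\lambda_0=\lambda_0(h,d)>0$ such that any two vertices of any $(h,d)$-isoperimetric graph are joined by a random simple path $P$ with $K_{\lambda_0}(P)\le2$.

We deduce it from a version with one free endpoint, proved in Section 4.

**Proposition 2.6.** There are $\lambda>0$ and an integer $C$, depending only on $h$ and $d>2$, with the following property. In an $(h,d)$-isoperimetric graph, each vertex $o$ admits a probability distribution on walks from $o$ with $K_\lambda\le C$, whose endpoint lies in any set $X$ with probability at most $C\operatorname{vol}(X)/\operatorname{vol}(V)+1/4$.

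*Proof of Theorem 2.5:* Let $p_o$ be the density of the endpoint with respect to normalized volume, truncated at $C$. Then $3/4\le\int p_o\le1$. For any $r=4C$ vertices, $\int(\sum p_o)^2\ge9r^2/16$, and the diagonal terms contribute at most $r^2/4$. Hence two of these vertices satisfy
$$\int\min(p_o,p_{o'})\ge 1/(4C).$$
Call such a pair linked. For a linked pair, draw a vertex from the normalized minimum, and draw both walks conditioned to end there. This connects $o$ to $o'$, and the law of each walk increases by a factor of at most $4C$.

Add all linked pairs to $G$ as edges. The resulting graph is connected and has no independent set of size $r$, so its diameter is less than $2r$. Any two vertices are therefore connected by a union of at most $4r$ walks with bounded $K_\lambda$. Choose a simple path inside this union, and apply parts 2 and 1 of Lemma 2.3. $\square$

**Corollary 2.7.** Let an infinite, connected, locally finite graph satisfy $|\partial X|\ge h\operatorname{vol}(X)^{1-1/d}$ for all finite $X$, with $d>2$. Then each vertex starts a random infinite simple path with $K_{\lambda_0}\le2$.

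*Proof:* Contracting the complement of a ball to one vertex gives an $(h,d)$-isoperimetric graph. Apply Theorem 2.5, take a weak limit along growing balls, and use Fatou's lemma in the series. $\square$

## 3. An Estimate for Group Ratios and Its Error

**3.1. The sampling model.**

**Assumption 3.1.** The unknown $g_v$ lie in a compact group of unitary $(q\times q)$ matrices. On each edge we observe $Y_{uv}=g_ug_v^*+W_{uv}$, and we set $Y_{vu}=Y_{uv}^*$. The noise matrices are independent across edges and satisfy
$$\mathbb EW=0,\qquad \mathbb EWW^*\preceq\sigma^2I,\qquad \mathbb EW^*W\preceq\sigma^2I .$$

This covers additive Gaussian noise. It also covers any group-valued measurement with mean $\beta g_ug_v^*$ for a known $\beta>0$: divide by $\beta$ and take $\sigma^2=\beta^{-2}-1$.

**3.2. The estimator and its error bound.** We average unbiased estimates over paths, and express the variance by their overlaps. This technique appears in Király and Theran (2013) for rank-one matrices, and in Abbe et al. (2018) for groups.

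For a path $P$ from $u$ to $v$, let $Y_P$ be the ordered product of the observations along $P$. Set $Z_{uv}=\sum_P\Pr(P)\,Y_P$, with the distribution from Theorem 2.5.

**Theorem 3.2.** Let $G$ be $(h,d)$-isoperimetric with $d>2$, and let $\sigma^2\le\lambda_0(h,d)$. For all $u,v$, the estimator $Z_{uv}$ is unbiased for $g_ug_v^*$, and
$$\frac1q\,\mathbb E\|Z_{uv}-g_ug_v^*\|_F^2\le\frac{\sigma^2}{\lambda_0}.$$

*Proof:* Expand $Y_P=\sum_{H\subseteq P}Y_{P,H}$, where $Y_{P,H}$ takes the noise on the edges of $H$ and the mean on the others. The term $H=\emptyset$ telescopes to $g_ug_v^*$, and all other terms are centered. Terms with different $H$ are orthogonal, also for different paths, since some noise matrix occurs in only one of them.

Taking expectations one factor at a time gives $\mathbb E\|Y_{P,H}\|_F^2\le q\sigma^{2|H|}$. By the triangle inequality for each fixed $H$, the normalized error is at most
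$$\sum_{H\ne\emptyset}\sigma^{2|H|}\Pr(H\subseteq P)^2=K_{\sigma^2}(P)-1\le\sigma^2/\lambda_0.\qquad\square$$

For $\sigma^2>\lambda_0$, the zero matrix satisfies the same bound. Rounding to a nearest group element costs at most a factor of four. Fixing $v$ then recovers all $g_u$ up to a common factor.

**3.3. Dimension two.** The following is a standard resistance bound; compare Boumal et al. (2014) and Abbe et al. (2018). Let $R_{uv}$ denote effective resistance.

**Proposition 3.3.** For the circle group, there is noise satisfying Assumption 3.1 under which every estimator of $g_ug_v^*$ has worst-case mean squared error at least $1-(1+\sigma^2)^{-R_{uv}}$.

*Proof:* Write $g_x=e^{i\theta_x}$ and $\tau^2=\log(1+\sigma^2)$. Take $Y_{xy}=e^{\tau^2/2}e^{i(\theta_x-\theta_y+\xi_{xy})}$ with $\xi_{xy}\sim N(0,\tau^2)$. Reveal the real numbers $\theta_x-\theta_y+\xi_{xy}$, and give the $\theta_x$ independent Gaussian priors with variance tending to infinity. The posterior of $\theta_u-\theta_v$ is Gaussian with variance tending to $\tau^2R_{uv}$. The Bayes risk therefore tends to $1-e^{-\tau^2R_{uv}}$. $\square$

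Since $R_{uv}\ge1/\deg(u)$, the order $\sigma^2$ is optimal for bounded degrees. Square grids are $(h,2)$-isoperimetric for a fixed $h$ and have unbounded resistances. Thus Theorem 3.2 fails for $d=2$.

## 4. Constructing the Paths

In this section, we prove Proposition 2.6 by induction over scales. Walks at one scale are concatenated into walks at the next.

There are two obstacles. First, diffusion spreads too slowly when $d\le4$. We therefore add a random drift, in the spirit of lifted Markov chains (Chen et al., 1999), and choose it by a game of flows against cuts (Khandekar et al., 2009). Second, a long walk occasionally fills a small region, which destroys exponential moments. We remove such configurations at each scale.

**4.1. Systems of trips.** Put $\alpha=(1-2/d)/4$, $k=\lceil10/\alpha\rceil$ and $n=3k^3$. For a large integer $S_0=S_0(h,d)$, define
$$S_{j+1}=S_j^{1+\alpha/20},\qquad N_j=(S_{j+1}/S_j)^{1/d},\qquad M_j=n\lceil N_j^{1+\alpha/2}\rceil,$$
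$$U_j=S_j^{1-3\alpha},\qquad Q_j=S_j^{1-\alpha},\qquad \eta_j=1/\log S_j,\qquad \delta_j=N_j^{-1/2},$$
$$\phi_j(s)=(S_j/s)^{1/d}(\log s)^{-5(j+1)} .$$
We usually drop the index $j$, and use a prime for $j+1$. From here on, $C$ and $c$ depend only on $d$. For large $S_0$, uniformly in $j$,
$$CM\le S^{\alpha/20},\qquad CM^2U\le U',\qquad Q'\le S^{1-\alpha/2},\qquad \phi(S)^{-2}\log S\le N^{1/4},\tag{1}$$
and $\sum_j(\eta_j+\delta_j)$ is as small as we wish.

Replace each edge by $S_0$ parallel copies, and let $\mu$ be the volume in the new graph. By Lemma 2.3, it suffices to work there.

**Definition 4.1.** A *system* is a finite set of labelled walks, called *trips*, with a reversal operation and positive, reversal-invariant weights $\Gamma$. A trip $\gamma$ goes from $\gamma^-$ to $\gamma^+$. We write $m(v)$ for the weight of trips starting at $v$, and $\Gamma(X,X')$ for the weight of trips from $X$ to $X'$.

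A *chain* $a=(a_1,\dots,a_r)$ is a sequence of trips with $a_i^+=a_{i+1}^-$. Its weight is
$$\prod_{i\le r}\Gamma(a_i)\Big/\prod_{i<r}m(a_i^+).$$
A *window* is a chain of at most $n$ trips. The system declares certain chains of two trips *incompatible* and certain windows *bad*, invariantly under reversal. A chain is *good* if it contains neither as a consecutive subchain. We write $\int\cdot\,da$ for the weighted sum over all good windows.

For chains $a,b$, let $\langle a,b\rangle$ be the sum over edges of the product of their numbers of traversals. They *meet* if $\langle a,b\rangle>0$. Two windows are *tangled* if at least $3k^2$ trips of one of them meet the other.

At level $j$ we require:

- **(T0)** $\mu/2\le m\le\mu$.
- **(T1)** $\Gamma(u,v)\le m(u)m(v)/Q$.
- **(T2)** $\Gamma(X,V\setminus X)\ge\phi(s)\mu(X)$ whenever $s\ge S$ and $\mu(X)\le\min(s,\mu(V)/2)$.
- **(T3)** The incompatible successors of any trip $\gamma$ have weight at most $\varepsilon_j\,m(\gamma^+)$, where $\varepsilon_j\le1/20$.
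- **(T4)** The bad windows with a given trip $\gamma$ in a given position have weight at most $S^{-\alpha/4}\Gamma(\gamma)$. In particular, single trips are good.
- **(T5)** For every good window $b$,
$$\int e^{\langle a,b\rangle}\mathbf 1\{a,b\text{ meet}\}\,da\le U,\qquad \int e^{\langle a,b\rangle}\mathbf 1\{a,b\text{ tangled}\}\,da\le S^{-4}.$$

At level $0$, the trips are the oriented edges, each of weight one. Nothing is incompatible, and a window is bad if it repeats an edge. Properties (T0)–(T3) follow from $m=\mu\ge S_0$ and the isoperimetric inequality, with $\varepsilon_0=0$.

Each step of a level-$0$ chain selects a given edge with probability at most $1/S_0$. This gives (T4). It also bounds the two integrals in (T5) by $C$ and $CS_0^{1-3k^2}$.

Let $J$ be the first index with $S_J\ge\mu(V)$. We construct levels $1,\dots,J+1$, omitting (T1) at level $J+1$.

**4.2. Journeys with drift.** Fix a system at level $j\le J$. A *drift* is a function $f$ from trips to $[-1,1]$ which changes sign under reversal and satisfies
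$$|D_f(v)|\le m(v)/N,\qquad\text{where } D_f(v)=\sum_{\gamma^-=v}\Gamma(\gamma)f(\gamma).$$
Under $\Gamma_f=(1+\eta f)\Gamma$, the outgoing and incoming weights are $m_{\rm out}=m+\eta D_f$ and $m_{\rm in}=m-\eta D_f$.

**Lemma 4.2.** At each vertex $v$, the normalized incoming and outgoing measures have a coupling $R_v$ supported on compatible pairs. Its density $\rho$ with respect to their product lies in $[6/7,9/7]$ on those pairs.

*Proof:* By (T3) and reversal, each trip is incompatible with at most $1/10$ of the opposite measure. Start from the product measure. For each incompatible $(a,b)$, draw $(a',b')$ from the product, conditioned on $(a,b')$, $(a',b)$ and $(a',b')$ being compatible. This event has probability at least $7/10$.

Subtract the mass of $(a,b)$ from both $(a,b)$ and $(a',b')$, add it to both $(a,b')$ and $(a',b)$, and average over the draw. The marginals are preserved. In total, a compatible pair loses density at most $1/7$ and gains at most $2/7$. $\square$

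Put $m^\circ=(1-1/N)m$. We define a measure $\Lambda_f$ on chains, called *journeys*. Start at $v$ with weight $m(v)+\eta ND_f(v)$, and draw the first trip from the normalized outgoing measure. On each arrival at a vertex $v$, continue with probability $m^\circ(v)/m_{\rm in}(v)$, drawing the next trip from $R_v$ given the current one. The stopping probability lies in $[1/(2N),2/N]$.

A journey through the vertices $v_0,\dots,v_r$ has weight
$$N\Big(1-\frac{m^\circ(v_0)}{m_{\rm out}(v_0)}\Big)\Big(1-\frac{m^\circ(v_r)}{m_{\rm in}(v_r)}\Big)\prod_{i\le r}\Gamma_f(a_i)\prod_{0<i<r}\frac{m^\circ(v_i)\rho(a_i,a_{i+1})}{m_{\rm in}(v_i)m_{\rm out}(v_i)} .$$
This formula and the marginals of $R_v$ give the following facts:

- Reversal maps $\Lambda_f$ to $\Lambda_{-f}$.
- The occurrences of a trip $\gamma$ have total weight $N\Gamma_f(\gamma)$, since this measure solves the balance equations.
- The journeys ending at $v$ have weight $m(v)-\eta ND_f(v)$.
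- Given a marked occurrence of a trip, the two remaining parts are independent. Read outwards, they follow the rules for $f$ and $-f$.

**Lemma 4.3.** Given its current trip, a journey ends in $X$ with probability at most
$$C\mu(X)/\min(S,\mu(V))+N^{-2/3}.$$

The proof is in Appendix A.

**4.3. Overlaps between chains.** Call a random chain from a given vertex *tame* if, given its past, the next trip is $\gamma$ with probability at most $4\Gamma(\gamma)/m(\gamma^-)$. Journeys are tame in both directions.

Given a finite set of positive positions, cut each maximal run into *blocks*: an initial block of between $1$ and $n$ positions, followed by blocks of exactly $n$. An initial block is *detached* if it does not begin at position $1$.

**Lemma 4.4.** Let $a$ be tame. For each block $B$, let $\Phi_B\ge0$ vanish outside the good windows. Then
$$\mathbb E\prod_B\Phi_B(a_B)\le\prod_B\Big(4^{n+1}Q^{-\mathbf 1\{B\text{ detached}\}}\int\Phi_B\,da\Big),$$
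where the product on the left is zero if the chain stops too early.

*Proof:* Given the past, the law of a block is at most $4^n$ times its weight, since $m\ge1$. A detached block is preceded by a trip belonging to no block. By (T1), that trip ends at $v$ with conditional probability at most $4m(v)/Q$. Now integrate the blocks from last to first. $\square$

Let $b$ be a good chain and $a$ a window. Let $I$ be the set of positions in $b$ whose trips meet $a$. Call $a$:

- *split* if $I$ cannot be covered by one interval of $n$ positions;
- *wide* if $I$ cannot be covered by $k$ such intervals;
- *full* if $a$ has $n$ trips and all of them meet $b$.

Define
$$\Xi(b)=\int e^{\langle a,b\rangle}\big(U^{-1}\mathbf 1\{\text{split}\}+S\,\mathbf 1\{\text{full}\}+S^{10}\mathbf 1\{\text{wide}\}\big)\,da .$$

**Lemma 4.5.** Consider a two-sided chain with a fixed trip at position $0$, whose halves, read outwards, are independent and tame. With probability at least $1-S^{-\alpha}$, every good subchain of at most $M$ trips containing position $0$ has $\Xi\le1$.

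*Proof:* Fix one of the at most $M^2$ possible intervals, and let $b$ be the subchain on it. We bound $\mathbb E[\Xi(b);\,b\text{ good}]$ by summing over the nonempty sets $I$.

Let $i_0$ be an element of $I$ nearest to $0$. Put $I^*=I\cup\{0\}$ if $|i_0|\le1$, and $I^*=I$ otherwise. Consider the maximal run of $I^*$ containing $i_0$. If it has at most $n$ positions, call it the *anchor*, and call this the short case. In the long case, let the anchor be a subinterval of $n$ positions containing the point of the run nearest to $0$.

Condition on the trips in the smallest interval containing $0$ and the anchor. This interval contains no element of $I$ outside the anchor. The two remaining parts are independent and tame. Cut their portions of $I$ into blocks, reading outwards, and let $\ell$ be the total number of blocks. At most $(2nM)^{\ell+1}$ sets $I$ give a particular $\ell$.

For fixed good $a$, apply Lemma 4.4 and (T5), with $a$ as the fixed window. Each detached block contributes a factor of at most
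$$\zeta=4^{n+1}U/Q=4^{n+1}S^{-2\alpha}.$$
So does each non-initial block, because it is tangled with $a$. An initial block which is not detached contributes at most $Q\zeta$. Finally, integrate over $a$ by (T5), with the anchor as the fixed window.

In the short case, all initial blocks are detached. The expected integral of $e^{\langle a,b\rangle}$ for this $I$ is then at most $U\zeta^\ell$. In the long case, the anchor is tangled with $a$, and at most two initial blocks are not detached. The bound is then $S^{-4}Q^2\zeta^\ell\le S^{-2}\zeta^\ell$.

By (1), $2nM\zeta\le S^{-3\alpha/2}$, and the $k$-th power of this is at most $S^{-15}$. Split windows have $\ell\ge1$ and contribute at most $CMS^{-3\alpha/2}$ to the expectation. Wide windows have $\ell\ge k$ and contribute at most $CMUS^{-5}$.

Full windows with $\ell\ge k$ contribute at most $CMUS^{-14}$, and those in the long case at most $CMS^{-1}$. For any other full window, the anchor or one of the $\ell<k$ blocks meets at least $n/k=3k^2$ of its trips. The factor for that piece can be replaced by $CS^{-4}$. These windows thus contribute at most $CMUS^{-3}$.

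The expectation is therefore at most $CMS^{-3\alpha/2}$. Markov's inequality, a union bound and (1) finish the proof. $\square$

**4.4. The next level.** The drifts form a centrally symmetric polytope. Let $\pi$ be a probability distribution on its vertices, invariant under $f\mapsto-f$. Label each journey by its drift, and put $\Lambda=\sum_f\pi(f)\Lambda_f$. This measure is reversal-invariant and has starting marginal $m$. Its marginal on the first trip is at most $(1+4\eta)\Gamma$.

Given a journey $A$, extend it indefinitely on both sides, independently, by drawing successive journeys from $\Lambda/m$. Define two probabilities over this extension:

- $p_1(A)$: some bad window shares a position with $A$;
- $p_2(A)$: some good subchain of at most $M$ trips contains $A$ and has $\Xi>1$.

Discard $A$ if its number of trips is outside $[n,M/n]$. If $j<J$, also discard it if its drift $f$ and endpoints $u,v$ satisfy
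$$\Lambda_f(u,v)>m(u)m(v)/(4Q').\tag{2}$$
Otherwise, retain the fraction $(1-p_1(A)/\delta-S^{\alpha/2}p_2(A))_+$ of its weight.

Write $\Lambda_f^\pi$ for the retained part of $\Lambda_f$. The rule respects reversal. It is continuous in $\pi$, since $p_1$ and $p_2$ depend on boundedly many neighbouring journeys.

**Lemma 4.6.** For all $f$ and $\pi$, the discarded part of $\Lambda_f$ has starting and ending marginals at most $\delta m$. Its occurrences of any trip $\gamma$ have weight at most $\delta N\Gamma(\gamma)$.

*Proof:* Condition either on a marked occurrence of $\gamma$, or on $\gamma$ being the first trip. By reversal, it suffices to show in these two cases that the expected discarded fraction is at most $\delta/2$. In both cases, the extended chain has independent tame halves around $\gamma$.

The length condition fails with probability at most $C/N$. For fixed $u$, the vertices $v$ satisfying (2) have volume at most $CQ'$. Conditioning on the past and applying Lemma 4.3, we discard by (2) with probability at most $CS^{-\alpha/2}+N^{-2/3}$.

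By tameness and (T4), the window at any given positions is bad with probability at most $CS^{-\alpha/4}$. On journeys of permitted length, $p_1$ therefore has expectation at most $CMS^{-\alpha/4}$. By Lemma 4.5, $p_2$ has expectation at most $S^{-\alpha}$. The total is at most
$$C/N+N^{-2/3}+CS^{-\alpha/2}+CMS^{-\alpha/4}/\delta\le\delta/2 .\qquad\square$$

The new trips are the journeys of positive weight under $\Gamma'=\sum_f\pi(f)\Lambda_f^\pi$. Each is a good chain of old trips, because $p_1<1$. Declare two new trips incompatible if their concatenation is not a good old chain. Declare a new window bad if its underlying old chain is good and has $\Xi>1$.

Each new trip contains at least $n$ old trips, so an old window lies within two consecutive new trips. Hence the chain underlying a good new window is good, has at most $M$ trips, and satisfies $\Xi\le1$.

**Lemma 4.7.** For every $\pi$, the new system satisfies (T0), (T3), (T4) and (T5). It satisfies (T1) if $j<J$.

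*Proof:* Lemma 4.6 gives $(1-\delta)m\le m'\le m$. Iterating from level $0$ gives (T0). Then (T1) follows from rule (2).

An incompatibility between new trips comes from an old incompatibility at their junction, or from a bad old window across it. As $p_1<\delta$ for retained journeys, we can take $\varepsilon'=(1+5\eta)\varepsilon+2\delta$. Iterating from $\varepsilon_0=0$ gives (T3).

The weight of a new window is at most $2^n$ times its weight computed with $\Lambda$ and $m$. Thus $p_2<S^{-\alpha/2}$ gives (T4).

For (T5), fix a good new window with underlying chain $b$. Since $\Xi(b)\le1$, the integral of $e^{\langle a,b\rangle}$ over good old windows $a$ is at most
$$(M+1)U\ \text{ over those meeting }b,\qquad S^{-1}\ \text{ over full ones},\qquad S^{-10}\ \text{ over wide ones}.\tag{3}$$
For the first bound, the windows which are not split are handled by applying the old (T5) to at most $M$ subwindows of $b$.

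Now sum over good new windows meeting $b$, bounding their weights by those computed with $\Lambda$. Mark the first old trip which meets $b$. The marked trip has total weight at most $CN\Gamma$, and the chain after it is tame. Cut the positions meeting $b$ into blocks.

By (3), the first block contributes at most $CM^2U$. By Lemma 4.4 and (3), each further block, summed over its at most $nM$ locations, contributes at most
$$CM\max\big((M+1)U/Q,\;S^{-1}\big)\le S^{-3\alpha/2}.$$
The total is at most $CM^2U\le U'$, which is the first part of (T5).

Suppose the two new windows are tangled. Terms with more than $k$ blocks contribute at most $CM^2US^{-15}$. If there are at most $k$ blocks, then at most $2k$ new trips of the summed window meet $b$. So at least $3k^2$ new trips of the fixed window are met. Some block meets at least $3k$ of them and is therefore wide. By (3), such terms contribute at most $CM^3US^{-10}$. The sum of both bounds is at most $S^{-8}\le(S')^{-4}$. $\square$

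**4.5. Choosing the drifts.** It remains to find $\pi$ for which (T2) holds. For $F:V\to\mathbb R$, linear programming duality gives
$$\|F\|_*:=\max_f\sum_vD_f(v)F(v)=\min_{\tilde F}\Big[\frac12\sum_\gamma\Gamma(\gamma)|\tilde F(\gamma^-)-\tilde F(\gamma^+)|+\frac1N\sum_vm(v)|F(v)-\tilde F(v)|\Big].\tag{4}$$

**Lemma 4.8.** Let $s\ge S'$. Give weights $\omega_X\ge0$ to the sets with $\mu(X)\le\min(s,\mu(V)/2)$, such that $\sum_X\omega_X\mu(X)=1$. Put
$$\Delta(x,y)=\sum_X\omega_X|\mathbf 1_X(x)-\mathbf 1_X(y)|.$$
Then there is $F$ with $|F(x)-F(y)|\le2\Delta(x,y)$ for all $x,y$, and $\|F\|_*\ge c\,\phi(4s)/\log s$.

The proof is in Appendix B.

**Lemma 4.9.** There is a choice of $\pi$ for which the new system satisfies (T2).

*Proof:* First fix the distribution $\pi$ used in the discarding rule. Given $F$, take a vertex $f$ of the polytope and a function $\tilde F$ attaining (4). The marginals of $\Lambda_f$ give
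$$\sum_A\Lambda_f(A)\big(F(A^-)-F(A^+)\big)=2\eta N\|F\|_* .$$
Bound $|F(A^-)-F(A^+)|$ by the variation of $\tilde F$ along the trips of $A$, plus $|F-\tilde F|$ at its two ends. By Lemma 4.6, the discarded journeys contribute at most $2\delta N\|F\|_*$. Since $2\delta\le\eta$,
$$\sum_A\Lambda_f^\pi(A)\,|F(A^-)-F(A^+)|\ge\eta N\|F\|_* .\tag{5}$$

Fix $s\ge S'$. Consider the finite game in which one player chooses $f$, and the other chooses a nonempty set $X$ as in Lemma 4.8. The payoff is the $\Lambda_f^\pi$-weight of journeys with exactly one endpoint in $X$, divided by $2\mu(X)$. By (5), Lemma 4.8 and the minimax theorem, some mixture of drifts guarantees the payoff $c\eta N\phi(4s)/\log s$. The payoffs of $f$ and $-f$ agree, so this mixture can be taken symmetric.

Average these mixtures over $s=2^i\ge S'$, with weights proportional to $i^{-2}$. We obtain $\tilde\pi$ such that $\sum_f\tilde\pi(f)\Lambda_f^\pi$ satisfies (T2), because
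$$c\,\eta N\phi(8s)/\log^3s\ge\phi_{j+1}(s)\qquad\text{for } s\ge S'.$$
Here we used $\eta\ge1/\log s$ and $(\log8s/\log s)^{5(j+1)}\le2$.

For each $\pi$, the set of symmetric $\tilde\pi$ with this property is nonempty and convex. The correspondence has a closed graph, by continuity of the retained weights. Kakutani's fixed point theorem gives a solution with $\tilde\pi=\pi$. $\square$

This completes the induction.

**4.6. Proof of Proposition 2.6.** Draw a trip $P$ at level $J+1$, conditioned to start at $o$. Lemma 4.3 at level $J$ gives the required bound on its endpoint.

Let $P_j$ be the initial level-$j$ trip of $P$. Passing to the first trip increases the weight by a factor of at most $1+4\eta_i$ at level $i$. So the law of $P_j$ is at most $4\Gamma_j/m_j(o)$. For an independent copy $\tilde P$, property (T5) gives
$$\mathbb Ee^{\langle P_j,\tilde P_j\rangle}\le1+4U_j\le5S_j .$$

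Suppose $\langle P,\tilde P\rangle\ne\langle P_j,\tilde P_j\rangle$. Then for some $j\le i\le J$, a level-$i$ trip of $P_{i+1}$ other than the first meets a level-$i$ trip of $\tilde P_{i+1}$, or the same holds with the roles exchanged. The law of $P_{i+1}$ is at most $C$ times that of a tame chain. By Lemma 4.4 and (T5), the event for a given $i$ has probability at most $CM_i^2U_i/Q_i\le S_i^{-\alpha}$. Therefore
$$\Pr(\langle P,\tilde P\rangle\ge x)\le5S_je^{-x}+\sum_{j\le i\le J}S_i^{-\alpha}.$$
For $x\ge2\log S_0$, take the largest $j\le J+1$ with $S_j\le e^{x/2}$. Either the sum is empty, or $S_j\ge e^{x/4}$. The probability is thus at most $Ce^{-\alpha x/4}$. Since $|P\cap\tilde P|\le\langle P,\tilde P\rangle$, the overlap function is bounded at some fixed $\lambda>0$. Part 3 of Lemma 2.3 transfers this to the original graph. $\square$

## 5. Conclusion

We have shown that an isoperimetric inequality of any dimension larger than two suffices for synchronization at a constant noise level, over every compact matrix group. The error is bounded for each pair of vertices, independently of their distance, and the dimension threshold is sharp. Two questions remain: whether the same error can be attained in polynomial time, and whether bounded effective resistance alone is sufficient.

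## References

- E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*, 2020.
- E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava. Group synchronization on grids. *Math. Stat. Learn.*, 2018.
- A. Bandeira, A. Singer and D. Spielman. A Cheeger inequality for the graph connection Laplacian. *SIAM J. Matrix Anal. Appl.*, 2013.
- I. Benjamini, R. Pemantle and Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 1998.
- N. Boumal, A. Singer, P.-A. Absil and V. Blondel. Cramér–Rao bounds for synchronization of rotations. *Inf. Inference*, 2014.
- G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.
- F. Chen, L. Lovász and I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.
- B. Cherkassky. A solution of a problem on multicommodity flows in a network. *Ekonomika i Matematicheskie Metody*, 1977.
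- P. Easo, F. Severo and V. Tassion. Counting minimal cutsets and $p_c<1$. Preprint, 2024.
- C. Garban and T. Spencer. Continuous symmetry breaking along the Nishimori line. *J. Math. Phys.*, 2022.
- O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.*, 1998.
- R. Khandekar, S. Rao and U. Vazirani. Graph partitioning using single commodity flows. *J. ACM*, 2009.
- F. Király and L. Theran. Obtaining error-minimizing estimates and universal entry-wise error bounds for low-rank matrix completion. arXiv:1302.5337, 2013.
- L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Math. Acad. Sci. Hungar.*, 1976.
- A. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.*, 2024.
- M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007.

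## A. Proof of Lemma 4.3

We use a truncation argument of Nash type. Put $\tilde S=\min(S,\mu(V)/2)$ and $\phi=\phi(S)$. Norms refer to $\Gamma_f$ for functions on trips, and to $\mu$ for functions on vertices.

For trips $a,b$ joined at $v$, let $T(a,b)=m^\circ(v)R_v(a,b)$. Both marginals of $T$ are at most $(1-1/(2N))\Gamma_f$. Define
$$\mathcal E(w)=\sum_{a,b}T(a,b)(w(a)-w(b))^2 .$$
We claim that every $w\ge0$ whose support has weight at most $c\tilde S$ satisfies
$$\|w\|_2^2\le C\phi^{-2}\mathcal E(w).\tag{6}$$

Let $\bar w(v)$ be the mean of $w$ over the incoming trips at $v$. Any two incoming trips have common compatible successors of outgoing probability at least $4/5$. By Lemma 4.2, the incoming variance of $w$ is therefore at most $C\,\mathbb E_{R_v}(w(a)-w(b))^2$. Through the coupling, the same bound holds for the outgoing mean of $(w-\bar w(v))^2$. Summing over $v$ gives
$$\sum_\gamma\Gamma(\gamma)\big(\bar w(\gamma^-)-\bar w(\gamma^+)\big)^2\le C\mathcal E(w),\qquad \|w\|_2^2\le C\|\bar w\|_2^2+C\mathcal E(w).$$

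Put $z=\|\bar w\|_1/\tilde S$. The set $\{\bar w>z\}$ has volume at most $\tilde S$. Apply Cheeger's inequality and (T2) to $(\bar w-z)_+$, and use $\bar w^2\le(\bar w-z)_+^2+2z\bar w$. This yields
$$\|\bar w\|_2^2\le C\phi^{-2}\mathcal E(w)+2\|\bar w\|_1^2/\tilde S .$$
Finally, $\|\bar w\|_1^2\le C\|w\|_1^2\le Cc\tilde S\|w\|_2^2$. For small $c$, the last term can be absorbed, which proves (6).

Let $\nu$ be the density, with respect to $\Gamma_f$, of the expected occurrences of trips after the current one. Let $\nu_0\le1$ be the density of the next trip. Then $\|\nu\|_1\le2N$, $\|\nu\|_\infty\le2N$, and
$$\Gamma_f(b)\nu(b)-\sum_aT(a,b)\nu(a)=\Gamma_f(b)\nu_0(b).\tag{7}$$

Put $t=2N/(c\tilde S)$. For $y>0$, let $\varphi(x)=\min((x-t)_+,y)$, and let $\Psi$ be its primitive with $\Psi(0)=0$. Since $\varphi$ is nondecreasing and 1-Lipschitz,
$$x\varphi(x')\le\Psi(x)+\big(x'\varphi(x')-\Psi(x')\big)-\tfrac12\big(\varphi(x)-\varphi(x')\big)^2,$$
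and the first two terms on the right are nonnegative. Multiply (7) by $\varphi(\nu(b))$, sum over $b$, and use this inequality together with the marginal bounds on $T$. We obtain $\mathcal E(\varphi(\nu))\le2y$.

The support of $\varphi(\nu)$ has weight at most $c\tilde S$. Thus (6) gives
$$\Gamma_f(\nu>t+y)\le\min(\tilde S,\,C\phi^{-2}/y).$$
Integrating over $0<y\le2N$ and using (1), we get $\|(\nu-t)_+\|_1\le CN^{1/4}$. The probability of ending in $X$ is therefore at most
$$\frac2N\big(1+2t\mu(X)+CN^{1/4}\big),$$
which proves the lemma. $\square$

## B. Proof of Lemma 4.8

Let $|x|$ be the total weight $\omega$ of the sets containing $x$, and let $V_0=\{x:|x|=0\}$. On $V\setminus V_0$, use the Jaccard pseudometric: $\Delta(x,y)$ divided by the weight of the sets containing $x$ or $y$. Denote its closed balls by $B(x,r)$.

If $y\in B(x,1/4)$, then the sets containing both points have weight at least $3|x|/4$. Hence
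$$\mu(B(x,1/4))\le\tfrac43\min(s,\mu(V)/2).\tag{8}$$

We use the random partition of Calinescu et al. (2001), with the analysis of Mendel and Naor (2007). Put $L=\lceil\log_2 2s\rceil$ and $r_0=1/(8L)$. Choose $r$ uniformly from $r_0,3r_0,\dots,(2L-1)r_0$. Order the points by independent exponential clocks with rates $\mu$, and assign each point to the first point within distance $r$. This partitions $V\setminus V_0$ into cells, each obeying the volume bound (8).

Given $r$, the ball $B(x,r_0)$ lies in a single cell with probability at least
$$\mu(B(x,r-r_0))\big/\mu(B(x,r+r_0)).$$
The product of these $L$ ratios telescopes and is at least $1/(2s)$. Their average is therefore at least $1/2$.

Let $\psi(x)$ be the $\Delta$-distance from $x$ to the complement of its cell. Treat $V_0$ as one further cell, on which $\psi=0$. If $B(x,r_0)$ lies in one cell, then $\psi(x)\ge r_0|x|$. Since $\sum_x\mu(x)|x|=1$, we can fix a partition with
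$$\sum_x\mu(x)\psi(x)\ge r_0/2 .$$

Let $F$ be $\psi$ multiplied by an independent random sign on each cell. Then $|F(x)-F(y)|\le2\Delta(x,y)$. For $x,y$ in different cells,
$$\mathbb E|F(x)-F(y)|\ge\max(\psi(x),\psi(y)).\tag{9}$$
Put $\theta=\phi(4s)$, and note that $\theta\mu\le m/N$. It suffices to show $\mathbb E\|F\|_*\ge c\,\theta\sum_x\mu(x)\psi(x)$.

*Case $4s\le\mu(V)/2$.* Give each pair $\{x,y\}$ the capacity $\Gamma(x,y)$. Add one terminal per cell, joined to each $x$ in that cell with capacity $\theta\mu(x)$. Let $X\ne V_0$ be a cell. A cut isolating its terminal together with a vertex set $X'$ has capacity
$$\theta\mu(X\setminus X')+\Gamma(X',V\setminus X')+\theta\mu(X'\setminus X).$$
This is at least $\theta\mu(X)$: use (T2) if $\mu(X')\le2\mu(X)$, and the last term otherwise.

Theorem 2.4 thus gives a packing of paths between distinct cells which saturates the terminal edges of all $x\notin V_0$. By the right-hand side of (4), $\|F\|_*$ is at least the weighted sum of $|F(x)-F(y)|$ over the ends $x,y$ of these paths. By (9), its expectation is at least $\frac\theta2\sum_x\mu(x)\psi(x)$.

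*Case $4s>\mu(V)/2$.* Now (T2) holds with constant $\theta$ for all sets of at most half the volume. The coarea formula and (4) give
$$\|F\|_*\ge\theta\min_{z\in\mathbb R}\sum_x\mu(x)|F(x)-z|\ge\frac{\theta}{2\mu(V)}\sum_{x,y}\mu(x)\mu(y)|F(x)-F(y)| .$$
By (8), each cell other than $V_0$ has at most two thirds of the volume. By (9), the expectation is at least $\frac\theta6\sum_x\mu(x)\psi(x)$. $\square$
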